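\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\dft}{\mathrm{def}}
\newcommand{\Loc}{\textsc{Loc-Stable}}

\begin{document}
\title{Locally Stable Matchings:\\ Which Networks Allow an Approximation Ratio Below Two?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a job market where workers hear of jobs through their friends, a matching is {\it locally stable} if no worker forms a blocking pair with the employer of a friend. Every stable matching is a $2$-approximation to the largest locally stable matching. For one-to-one markets with strict, possibly incomplete preferences, we determine the hereditary classes of friendship networks on which this factor can be improved, assuming ${\sf NP}\not\subseteq{\sf BPP}$.

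The {\it defect} of a graph is the least number of vertices whose deletion leaves a clique. Call a network {\it $k$-tame} if $k$ workers suffice to cover all edges in its components of defect greater than $k$. On $k$-tame networks we give a randomized $(2-\Omega(1/k^2))$-approximation that runs in time $n^{O(k)}$. On disjoint unions of cliques we obtain the ratio $e/(e-1)$. If a hereditary class is not $k$-tame for any $k$, then approximation within $2-\epsilon$ is {\sf NP}-hard on that class for every $\epsilon>0$. A polynomial dependence on $k$ is necessary: on disjoint copies of any fixed connected graph of sufficiently large defect $k$, approximation within $2-k^{-c}$ is {\sf NP}-hard, where $c>0$ is an absolute constant.
\end{abstract}

\section{Introduction}

A clearinghouse that assigns workers to firms wants its assignment to last, and it wants to employ many workers. The algorithm of Gale and Shapley~\cite{GS} serves the first goal. It finds a stable matching, in which no worker and firm would both rather be with each other. It does nothing for the second goal, since all stable matchings have the same size, which may be only half the size of a maximum matching.

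Stability may be more than the clearinghouse needs, because a worker cannot move to a job that he has never heard of. News of jobs travels largely through personal contacts~\cite{Gran}. Arcaute and Vassilvitskii~\cite{AV} therefore placed the workers in a friendship network, and let a worker block only with a firm that employs one of his friends. The resulting {\it locally stable} matchings can be twice as large as the stable ones. Cheng and McDermid~\cite{CM} showed that finding a largest one is {\sf APX}-hard and, as recorded in~\cite{AIP}, conjectured that a $\frac32$-approximation exists. Hoefer and Wagner~\cite{HW} proved hardness within $\frac32-\epsilon$ under the unique games conjecture. Askalidis, Immorlica and Pountourakis~\cite{AIP} then introduced {\it socially stable} matchings, in which the pairs that may block are fixed in advance. For these they obtained a $\frac32$-approximation, later extended in~\cite{AIKMP,Csaji}, and they pointed out that a similar result for local stability was missing.

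Both models were introduced to let a designer exploit the social structure of a market. In this paper we ask which structures can be exploited: on which friendship networks can an efficient algorithm guarantee more than Gale--Shapley does? We answer this for every hereditary class of networks, in markets where each firm has one position and preferences are strict. The {\it defect} of a graph is the number of vertices outside a largest clique. A network is {\it $k$-tame} if its components of defect greater than $k$ together have a vertex cover of size at most $k$. So, apart from a few star-like parts, a tame network consists of separate communities, each of which is nearly a clique. We prove three results.
\begin{itemize}
\item On $k$-tame networks there is a randomized $(2-\Omega(1/k^2))$-approximation with running time $n^{O(k)}$ (Theorem~\ref{thm:tame}). On disjoint unions of cliques there is a randomized $e/(e-1)$-approximation (Theorem~\ref{thm:serial}).
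\item On every hereditary class that is not $k$-tame for any $k$, approximation within $2-\epsilon$ is {\sf NP}-hard for all $\epsilon>0$, even if all firms rank the workers in the same order (Theorem~\ref{thm:main}).
\item On disjoint copies of any fixed connected graph of sufficiently large defect $k$, approximation within $2-k^{-c}$ is {\sf NP}-hard (Theorem~\ref{thm:copies}). Whatever the shape of this graph, the best ratio on its disjoint copies is therefore $2-k^{-\Theta(1)}$, unless ${\sf NP}\subseteq{\sf BPP}$.
\end{itemize}
The boundary does not follow density. Paths, star forests and complete bipartite graphs are all on the hard side. Two disjoint cliques admit the ratio $e/(e-1)$, but a single friendship between them raises the threshold to $2$. Each of these hard cases rules out the conjectured $\frac32$-approximation.

The algorithm uses two methods. For communities that employ many workers, it lets the communities run Gale--Shapley one after another in random order. This is a form of the {\sc Ranking} algorithm~\cite{KVV}, and our analysis follows the gain-sharing argument of Devanur, Jain and Kleinberg~\cite{DJK}; see~\cite{HJPSZ} for a related extension to matroids. For communities that employ few workers, it uses a configuration linear program, as in~\cite{FGMS}. Only a small part of the solution is rounded, and Gale--Shapley handles the rest of the market. The gain over one half comes from the sparsity of a vertex solution.

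The hardness results rest on a feature that social stability lacks. A worker can keep a friend out of a job that he cannot take himself, because another friend keeps him out of it. In this way the employment of one worker can decide the employment of many. We show that every connected graph of large defect contains such an amplifier, and we determine when a network also has room for a hard problem that controls it. The closest lower bound that we know of is due to Cs\'aji, Kir\'aly and Yokoi~\cite{CKY}, who prove hardness within $2-\epsilon$ for stable matching with partially ordered preferences under the unique games conjecture. Our reductions start from satisfiability and Label Cover.

\section{Preliminaries}

A market has a set $W$ of workers and a set $F$ of firms, with $n$ agents in total. Each firm has one position. Each agent has a strictly ordered list of acceptable agents on the other side, and acceptability is mutual. A matching $\mu$ is a set of disjoint acceptable pairs, and $|\mu|$ is the number of pairs. If $(w,f)\in\mu$ we say that $w$ {\it holds} $f$. For $S\subseteq W$, let $\mu(S)$ be the set of firms held by workers of $S$.

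A worker {\it covets} a firm $f$ on his list if he is single or prefers $f$ to the firm he holds. The pair $(w,f)$ is {\it blocking} if $w$ covets $f$, and $f$ is single or prefers $w$ to its worker. A matching without blocking pairs is {\it stable}, and one can be found in polynomial time~\cite{GS}. We use two standard facts. First, the agents matched in a stable matching cover all acceptable pairs. Hence a stable matching has at least half the size of any fractional matching. Second, all stable matchings match the same agents, and a single firm stays single when other firms join the market~\cite[Theorems 2.22 and 2.25]{RS}. For $K\subseteq W$ and $U\subseteq F$, let $\Ch_K(U)$ be the set of firms matched in a stable matching between $K$ and $U$. The second fact says that
\begin{equation}\label{eq:subst}
U\subseteq U'\quad\Longrightarrow\quad U\setminus \Ch_K(U)\subseteq U'\setminus \Ch_K(U').
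\end{equation}

The {\it network} is a graph $G$ on $W$, and adjacent workers are {\it friends}. A worker $w$ {\it envies} $w'$ if $w'$ holds a firm $f$ such that $(w,f)$ is blocking. A matching is {\it locally stable} if no worker envies a friend. The problem \Loc\ asks for a locally stable matching of maximum size, and $\opt$ denotes that size. A randomized algorithm is a $\rho$-approximation if it always returns a locally stable matching, and the expected size is at least $\opt/\rho$. Stable matchings are locally stable, so Gale--Shapley is a $2$-approximation.

For a graph $K$, let $\omega(K)$ be its clique number and $\tau(K)$ its vertex cover number. Its {\it defect} is $\dft(K)=|V(K)|-\omega(K)$. A network is {\it $k$-tame} if some set of at most $k$ workers meets every edge of every component of defect greater than $k$. A class of networks is {\it tame} if there is one $k$ for which all its members are $k$-tame. It is {\it hereditary} if it is closed under induced subgraphs. This is the natural closure here, since a worker with an empty list might as well be absent.

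\paragraph{Example} Let the network be the path $a,z_0,z_1$, and let all firms rank the workers in this order. The lists are
\[
a:\ c,d\qquad\qquad z_0:\ g,c\qquad\qquad z_1:\ c.
\]
The stable matching is $\{(a,c),(z_0,g)\}$. The larger matching $\{(a,d),(z_0,g),(z_1,c)\}$ is locally stable, because $a$ and $z_1$ are not friends. Now remove the firm $g$. Worker $z_0$ cannot hold $c$, since $a$ would envy him, and then $z_1$ cannot hold $c$, since $z_0$ would envy him. The loss of one firm has cost two jobs.

\section{Approximation Results}\label{sec:approx}

A {\it configuration} of a component $K$ is a locally stable matching that matches only workers of $K$. Friends lie in the same component, so a matching is locally stable if and only if its restriction to each component is a configuration. Suppose that we have chosen configurations of distinct components, with no firm used twice. Their {\it completion} is obtained by adding a stable matching between the workers of all other components and the unused firms. It is locally stable.

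Throughout this section, $\hat\mu$ is a maximum locally stable matching and $Q_K$ is a largest clique of the component $K$. Both are used only in the analysis. Our first lemma is a form of the known fact that an envy-free matching is no larger than a stable one~\cite{WR}.

\begin{lemma}\label{lem:clique}
For every component $K$ and every $U\subseteq F$ we have $|\Ch_K(U)|\geq|U\cap\hat\mu(Q_K)|$.
\end{lemma}
\begin{proof}
Let $\mu$ be a stable matching between $K$ and $U$, and let $\mu'$ consist of the pairs of $\hat\mu$ in $Q_K\times U$. If $|\mu|<|\mu'|$, there is a path $w_0,f_1,w_1,\dots,w_{j-1},f_j$ with $(w_{i-1},f_i)\in\mu'$ and $(w_i,f_i)\in\mu$, whose two ends are single in $\mu$. Under $\mu$, worker $w_0$ covets $f_1$. Suppose that $w_{i-1}$ covets $f_i$ under $\mu$, where $i<j$. By stability, $f_i$ prefers $w_i$ to $w_{i-1}$. These workers are friends and $\hat\mu$ is locally stable, so $w_i$ prefers $f_{i+1}$ to $f_i$. By induction $w_{j-1}$ covets the single firm $f_j$, which contradicts the stability of $\mu$.
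\end{proof}

Algorithm serialGS visits the components in uniformly random order. At its turn, each component takes a stable matching with the firms that are still free. The result is a union of configurations, so it is locally stable.

\begin{theorem}\label{thm:serial}
The matching returned by serialGS has expected size at least $(1-1/e)\sum_K|\hat\mu(Q_K)|$. In particular, serialGS is an $e/(e-1)$-approximation on disjoint unions of cliques.
\end{theorem}
\begin{proof}
Generate the order from independent uniform times $t_K\in[0,1]$. When a pair is formed at time $t$, pay $e^{t-1}$ to its component and $1-e^{t-1}$ to its firm. Let $\beta_f$ be the payment to $f$, which is zero if $f$ stays free. By Lemma~\ref{lem:clique}, and since the sets $\hat\mu(Q_K)$ are disjoint, the size of the output is at least
\[
\sum_K\ \sum_{f\in\hat\mu(Q_K)}\Bigl(e^{t_K-1}\,\mathbf 1[f\text{ is free at the turn of }K]+\beta_f\Bigr).
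\]
Fix $K$, a firm $f$ and all times other than $t_K$. Let $s$ be the time at which $f$ is taken in the run without $K$, with $s=1$ if it is never taken. If $t_K<s$, then $f$ is free at the turn of $K$. By~\eqref{eq:subst}, at every moment each firm that is free in the run with $K$ is also free in the run without $K$. Hence $\beta_f\geq1-e^{s-1}$ for every value of $t_K$. The term of $(K,f)$ therefore has expectation at least $\int_0^se^{t-1}\,dt+1-e^{s-1}=1-1/e$.
\end{proof}

Now suppose that every component has defect at most $k$, where $k\geq1$. Theorem~\ref{thm:serial} is not enough, since $\hat\mu$ may mostly employ workers outside the cliques. Put $b=20k$ and $B=6b$. Fix a maximum matching of the market, ignoring stability, and let $\nu$ be its size. We may assume $\nu\geq 1$, and we have $\opt\leq\nu\leq2\,\opt$. A component is {\it light} if this matching employs at most $b$ of its workers, and {\it heavy} otherwise.

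We use a linear program with two kinds of nonnegative variables. There is a variable $x_T$ for each configuration $T$ of a light component with $1\leq|T|\leq B$; we write $K(T)$ for its component. There is a variable $y_{wf}$ for each acceptable pair whose worker lies in a heavy component. With $X=\sum_T|T|x_T$ and $Y=\sum_{w,f}y_{wf}$, the program is
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize } X+Y\text{ subject to}\qquad
&\textstyle\sum_{T:K(T)=K}x_T\leq1&&\text{for each light }K,\\
&\textstyle\sum_fy_{wf}\leq1&&\text{for each $w$ in a heavy component},\\
&\textstyle\sum_{T\text{ uses }f}x_T+\sum_wy_{wf}\leq1&&\text{for each firm }f,\\
&X\geq\nu/80.
\end{aligned}
\end{equation}
A feasible solution defines a fractional matching of size $X+Y\leq\nu$. Given a solution, put $X_K=\sum_{T:K(T)=K}|T|x_T$, and define the {\it gain} of a configuration by
\[
\gamma(T)=|T|-X_{K(T)}+|T|x_T .
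\]

\begin{algorithm}[t]
1. Let $\mu_1$ be the outcome of serialGS.\\
2. Visit the light components in any order. For each, compute a stable matching with the firms not yet used in this step, and keep it if it has at least $2b$ pairs. Let $\mu_2$ be the completion of the kept matchings.\\
3. If~\eqref{eq:lp} is infeasible, let $\mu_3=\emptyset$. Otherwise compute an optimal vertex. Scan the configurations with $x_T>0$ and $\gamma(T)>0$ by decreasing gain, and keep each one that shares no component and no firm with those already kept in this step. Let $\mu_3$ be their completion.\\
4. Return the largest of $\mu_1,\mu_2,\mu_3$.
\caption{locGS}
\end{algorithm}

Algorithm locGS computes three matchings, each starting from the whole market. It runs in time $n^{O(k)}$, and all three matchings are locally stable. Step 2 is needed because $\hat\mu$ may employ more than $B$ workers of a light component, which the program cannot express. Let $r$ be the number of pairs kept in Step 2, before the completion.

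\begin{lemma}\label{lem:step2}
We have $|\mu_2|\geq\nu/2+r/4$. The light components $K$ with $|\hat\mu(K)|>B$ contain at most $4r$ pairs of $\hat\mu$ in total.
\end{lemma}
\begin{proof}
At most $r/(2b)$ matchings are kept. Deleting their components and their firms removes at most $r/2+r$ pairs from the fixed maximum matching. So $|\mu_2|\geq r+\frac12(\nu-3r/2)=\nu/2+r/4$.

Let $F'$ be the set of the $r$ firms used, and let $r_K\geq0$ be the number of pairs kept for a light component $K$. All of $F\setminus F'$ was available to $K$, so Lemma~\ref{lem:clique} gives $|\hat\mu(Q_K)\setminus F'|\leq2b+r_K$. Therefore
\[
|\hat\mu(K)|\leq k+2b+r_K+|\hat\mu(K)\cap F'|.
\]
If $|\hat\mu(K)|>B$, then $k+2b<|\hat\mu(K)|/2$, and so $|\hat\mu(K)|\leq2r_K+2|\hat\mu(K)\cap F'|$. These bounds sum to at most $4r$.
\end{proof}

\begin{lemma}\label{lem:step3}
If~\eqref{eq:lp} is feasible, then $|\mu_3|\geq\frac12(X+Y)+\theta\nu$, where $X+Y$ is its optimal value and $\theta=1/(38400\,B(B+1))$.
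\end{lemma}
\begin{proof}
Let $\mathcal T$ be the family kept in Step 3, and let $T\in\mathcal T$. Deleting the workers of $K(T)$ removes weight $X_{K(T)}$ from the fractional matching. Each firm of $T$ has weight at least $x_T$ on these workers, so deleting the firms of $T$ removes at most $|T|(1-x_T)$ more. Hence
\begin{equation}\label{eq:gain}
|\mu_3|\geq\sum_{T\in\mathcal T}|T|+\frac12\Bigl(X+Y-\sum_{T\in\mathcal T}\bigl(X_{K(T)}+|T|(1-x_T)\bigr)\Bigr)
=\frac{X+Y}2+\frac12\sum_{T\in\mathcal T}\gamma(T).
\end{equation}
Every scanned configuration shares its component or a firm with a kept one, possibly itself, of at least the same gain. The configurations that share a component or a firm with a given one have total $x$-value at most $B+1$. Thus
\[
(B+1)\sum_{T\in\mathcal T}\gamma(T)\geq\sum_Tx_T\gamma(T)
=\sum_KX_K\Bigl(1-\sum_{T:K(T)=K}x_T\Bigr)+\sum_T|T|x_T^2\geq\sum_T|T|x_T^2 .
\]
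At a vertex, the number of positive variables is at most the number of tight constraints in~\eqref{eq:lp}. Since $X+Y\leq\nu$, at most $\nu$ constraints of the first two kinds are tight, and at most $\nu$ of the third kind. So at most $2\nu+1\leq3\nu$ variables are positive. By the Cauchy--Schwarz inequality,
\[
\sum_T|T|x_T^2\geq\frac{X^2}{3\nu B}\geq\frac{\nu}{19200\,B}.
\]
Substituting into~\eqref{eq:gain} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:defect}
If every component has defect at most $k$, then locGS returns a locally stable matching of expected size at least $(\frac12+\eta)\opt$, where $\eta=\theta/16=\Omega(1/k^2)$.
\end{theorem}
\begin{proof}
Let $\lambda$ be the number of pairs of $\hat\mu$ in light components. There are at most $\nu/b$ heavy components, and they have at most $k\nu/b\leq\opt/10$ workers outside their cliques $Q_K$. So if $\lambda\leq\opt/20$, Theorem~\ref{thm:serial} gives $\mathbb E|\mu_1|\geq0.85(1-1/e)\opt>0.53\,\opt$. If $r\geq\theta\nu/4$, Lemma~\ref{lem:step2} gives $|\mu_2|\geq(\frac12+\eta)\nu$.

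In the remaining case, $\lambda>\opt/20\geq\nu/40$ and $4r<\theta\nu$. Remove from $\hat\mu$ its pairs in the light components with $|\hat\mu(K)|>B$. By Lemma~\ref{lem:step2}, what is left is an integral solution of~\eqref{eq:lp}, with $X\geq\lambda-\theta\nu\geq\nu/80$ and with value at least $\opt-\theta\nu$. Lemma~\ref{lem:step3} now gives $|\mu_3|\geq\opt/2+\theta\nu/2$.
\end{proof}

\begin{theorem}\label{thm:tame}
For every $k\geq1$, \Loc\ on $k$-tame networks has a randomized $(2-\Omega(1/k^2))$-approximation with running time $n^{O(k)}$.
\end{theorem}
\begin{proof}
Let $W_1$ be the union of the components of defect greater than $k$, let $W_0=W\setminus W_1$, and let $S$ be a vertex cover of $G[W_1]$ with $|S|\leq k$. These sets can be found by exhaustive search in time $n^{O(k)}$. Put $o_i=|\hat\mu(W_i)|$. Running locGS on $W_0$ alone gives expected size at least $(\frac12+\eta)o_0$.

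For a second candidate, try every way of matching some of the workers of $S$ such that none of them envies a friend in $S$. A worker $w\in W_1\setminus S$ has all his friends in $S$. Call an outcome for $w$, either a firm or being single, {\it allowed} if with it he neither envies a friend nor is envied by one. Give weight $1$ to the pairs of workers in $W_1$ and weight $\frac12$ to all other pairs. Among the matchings that agree with the guess on $S$ and give every $w\in W_1\setminus S$ an allowed outcome, find one of maximum weight, if there is any. This is a weighted bipartite matching problem in which some vertices must be covered. Keep its part on $W_1$, which is locally stable, and take the completion. Its size is at least the weight found. For the guess that agrees with $\hat\mu$, this is at least $o_1+o_0/2$.

If $o_1\geq\eta\,\opt/2$, the second candidate has size at least $(\frac12+\frac\eta4)\opt$. Otherwise the first has expected size at least $(\frac12+\eta)(1-\frac\eta2)\opt\geq(\frac12+\frac\eta4)\opt$.
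\end{proof}

\paragraph{Example} The analysis of serialGS is tight. Take a network without edges on workers $w_1,\dots,w_m$, and let $w_i$ list $f_1,\dots,f_i$ in this order. Then $\opt=m$. Here serialGS is {\sc Ranking} on the triangular instance of~\cite{KVV}, where the expected size is $(1-1/e+o(1))m$.

\section{{\sf NP}-Hardness and Hardness of Approximation}\label{sec:hardness}

We now show that every hereditary class not covered by Theorem~\ref{thm:tame} is hard. In all our markets the workers are ordered by {\it seniority}, and each firm ranks the workers who list it from most to least senior. A matching is then locally stable exactly when no worker holds a firm that a senior friend covets. Workers who are given no role have empty lists.

We label each entry on a worker's list as an {\it option} or a {\it decoy}. A decoy $f$ of a worker is {\it guarded} if he has a senior friend who lists $f$ ahead of all of that friend's options other than $f$.

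\begin{lemma}\label{lem:guard}
If all decoys are guarded, then in a locally stable matching no worker holds one of his decoys.
\end{lemma}
\begin{proof}
Consider the most senior worker who holds a decoy $f$. The friend who guards it is single or holds an option other than $f$. So this friend covets $f$, a contradiction.
\end{proof}

\paragraph{Locks and amplifiers}
Designate some firms as {\it keys}, and let $\mathcal F$ be a possibly empty family of sets of keys. A {\it lock} for $\mathcal F$ is a market on a set $\Lambda$ of workers, with the network induced on $\Lambda$ and with all decoys guarded. It has a distinguished worker, the {\it root}, and satisfies two conditions.
\begin{itemize}
\item[(L1)] Every locally stable matching that matches the root uses all keys of some $T\in\mathcal F$.
\item[(L2)] For each $T\in\mathcal F$, some locally stable matching matches the root and uses no key outside $T$.
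\end{itemize}
Let $z_0$ be the root. An {\it amplifier of order $N$} consists of $2N$ distinct workers $a_1,\dots,a_N,z_1,\dots,z_N$ outside $\Lambda$, together with paths $P_1,\dots,P_N$ in the network. The path $P_t$ starts at $a_t$ and ends at one of $z_0,\dots,z_{t-1}$. Its last vertex is adjacent to $z_t$, and its other vertices are not. Seniority decreases along $P_t$, and from its last vertex to $z_t$. The paths may meet each other and may pass through $\Lambda$.

\begin{lemma}\label{lem:amp}
Given a lock for $\mathcal F$ and an amplifier of order $N$, we can add $2N$ firms so that the following hold.
\begin{itemize}
\item[(i)] A locally stable matching has size at most $|\Lambda|+2N$. It has size at most $|\Lambda|+N$ unless it uses all keys of some $T\in\mathcal F$.
\item[(ii)] For each $T\in\mathcal F$, some locally stable matching of size at least $2N$ uses no key outside $T$.
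\end{itemize}
\end{lemma}
\begin{proof}
Create firms $c_t,d_t$ for $1\leq t\leq N$. The options of $a_t$ are $c_t,d_t$ in this order, and the only option of $z_t$ is $c_t$. Then add $c_t$ as a decoy at the front of the list of each interior vertex of $P_t$, and at the end of the list of the last vertex of $P_t$. Each new decoy is guarded by the preceding vertex of $P_t$. The old decoys stay guarded, since the workers of $\Lambda$ receive no new options.

By Lemma~\ref{lem:guard}, a locally stable matching employs only workers of $\Lambda$ and the $a_t$ and $z_t$. Its restriction to $\Lambda$ is a locally stable matching of the lock. If some $z_t$ with $t\geq1$ is matched, then he holds $c_t$. The last vertex of $P_t$ must not covet $c_t$, so he is matched too. Repeating this, we find that $z_0$ is matched, and (L1) gives (i).

For (ii), add all pairs $(a_t,d_t)$ and $(z_t,c_t)$ to the matching from (L2). The firms of the lock are listed only within $\Lambda$, and $d_t$ is listed only by $a_t$. The only friend of $z_t$ who lists $c_t$ is the last vertex of $P_t$, and he holds a firm that he prefers.
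\end{proof}

\paragraph{Locks on paths}
A {\it request system} consists of items and requests of two kinds. A {\it simple} request asks for one item from a given nonempty set. A {\it split} request $(p;q,q')$ names three distinct items, and asks either for $p$ or for both $q$ and $q'$. A {\it solution} grants all requests with pairwise disjoint sets of items; we identify it with the set of items granted. The {\it length} of the system is the number of requests plus the number of occurrences of items in them.

\begin{lemma}\label{lem:path}
Given a request system of length $\sigma\geq2$, we can build in polynomial time a lock for its solutions, with the items as keys. The network of this lock is a path on at most $\sigma^2$ workers, along which seniority decreases, and the root is its last vertex.
\end{lemma}
\begin{proof}
Write the requests one after another, each preceded by a new firm. For a simple request, write its items and mark their positions as an interval. For a split request, write $q,p,q'$ and mark the first two and the last two positions as intervals. We get a sequence $q_0,\dots,q_h$ with $h=\sigma-1$. Consecutive entries differ, and $q_0$ occurs only once. A {\it selection} is a set of positions that carry distinct firms and meet every marked interval. The items of a selection contain a solution, and each solution is the set of entries of a selection.

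We use workers $u_0,\dots,u_h$. The firm held by $u_i$ will record the latest selected position. Put $p_{i,i}=q_i$. For $0\leq j<i$, create a new firm $p_{i,j}$ unless $\{j+1,\dots,i\}$ contains a marked interval. The set $O_i$ of options of $u_i$ consists of the firms $p_{i,j}$ that exist. His list begins with the firms of $(O_{i+2}\cup\dots\cup O_h)\setminus\{q_i,q_{i+1}\}$ in any order, and continues with
\[
p_{i,i},\ p_{i+1,i},\ p_{i,i-1},\ p_{i+1,i-1},\ \dots,\ p_{i,0},\ p_{i+1,0},\ q_{i+1},
\]
where entries that do not exist are omitted. So the decoys of $u_i$ are the firms of $(O_{i+1}\cup\dots\cup O_h)\setminus\{q_i\}$. For $i\geq1$, each of them either lies in the initial part of the list of $u_{i-1}$ or is his first option $q_{i-1}$.

Enumerate $O_1\cup\dots\cup O_h$ as $f_1,\dots,f_s$, and add workers $e_1,\dots,e_s$. Worker $e_j$ lists $f_1,\dots,f_j$ in this order, and his only option is $f_j$. The path is $e_1,\dots,e_s,u_0,\dots,u_h$. Since $s\leq h(h+3)/2$, it has at most $\sigma^2$ workers. Every decoy is guarded by the preceding worker.

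For (L1), suppose that $u_h$ is matched. Worker $u_i$ lists every option of $u_{i+1}$. So Lemma~\ref{lem:guard} and downward induction show that each $u_i$ holds an option $p_{i,j(i)}$. If $j(i)<i$, then $j(i-1)\geq j(i)$, because $u_{i-1}$ does not covet $p_{i,j(i)}$. The positions $i\geq1$ with $j(i)=i$ carry distinct firms. If they missed a marked interval $\{i',\dots,i\}$, we would have $j(i)\leq j(i-1)\leq\dots\leq j(i'-1)<i'$, and $p_{i,j(i)}$ would not exist. Hence they form a selection.

For (L2), take a selection, and let $j(i)$ be the last selected position up to $i$, or $0$ if there is none. The firm $p_{i,j(i)}$ exists. Give it to $u_i$, and leave all $e_j$ single. Each $u_{i+1}$ holds $q_{i+1}$ or $p_{i+1,j(i)}$, and $u_i$ covets neither. Finally, $e_s$ does not list $q_0$.
\end{proof}

\paragraph{Locks on trees}
A {\it circuit} is built on a rooted tree that is a subgraph of the network, not necessarily induced, with children senior to their parents. Each worker of the tree has a set of firms called his {\it inputs}. Each worker other than the root also has one further firm, his {\it output}, which is an input of his parent. He lists his inputs in any order and then his output. There are no decoys. We require:
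\begin{itemize}
\item[$(*)$] if $f$ is an input of $v$, then every friend of $v$ who lists $f$ is a child of $v$ with output $f$.
\end{itemize}
An {\it evaluation} is a matching with three properties: the root is matched, every matched worker holds an input, and whenever $v$ holds $f$, all children of $v$ with output $f$ are matched.

\begin{lemma}\label{lem:circuit}
In a circuit, every evaluation is locally stable, and every locally stable matching that matches the root contains an evaluation.
\end{lemma}
\begin{proof}
The first claim follows from $(*)$, since a worker who holds an input does not covet his output. For the second, keep the pairs in which a worker holds an input. The root's pair is one of them. If $v$ holds an input $f$, then a child with output $f$ must not covet $f$, so he holds an input.
\end{proof}

\paragraph{Many components}
A {\it bidder of width $m$} is a nonempty family of at most $m$ pairwise disjoint {\it bundles}, each a nonempty set of at most $m$ keys. Put $\ell=72m^8$.

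\begin{lemma}\label{lem:bidder}
Let $L$ be a connected network on at least $\ell$ workers, let $z_0\in L$, and let workers farther from $z_0$ be more senior. Then every bidder of width $m$ has a lock with root $z_0$ on at most $\ell$ workers of $L$.
\end{lemma}
\begin{proof}
Put $D=36m^4$. Suppose first that some worker is at distance at least $D$ from $z_0$. For each bundle $T=\{\kappa_1,\dots,\kappa_s\}$, create items $g_{T,0},\dots,g_{T,s}$ and split requests $(g_{T,j-1};\kappa_j,g_{T,j})$ for $1\leq j\leq s$. Add a simple request for one of the items $g_{T,0}$. If this request receives $g_{T,0}$, then the split requests of $T$ must, one after another, receive their pairs. So every solution contains a bundle. Conversely, for each $T$ there is such a solution in which all other split requests receive their single items, so that no other key of the bidder is used. The system has length at most $6m^2$. Lemma~\ref{lem:path} thus gives the lock on a shortest path ending at $z_0$, which is induced.

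Otherwise, take a breadth-first tree from $z_0$. Its root paths have at most $D$ vertices. A {\it limb} attached at $v$ is a set of proper descendants of $v$, each of whose parents is $v$ or lies in the limb. We claim that there are $m$ disjoint limbs of size $m$ that avoid the {\it trunk}, by which we mean the union of the root paths of their attachment vertices. Call a vertex {\it big} if it has at least $m$ proper descendants. If there are $m$ big vertices without a big child, attach one limb at each. If some vertex has at least $m^2$ children, attach all limbs there. If neither holds, there are fewer than $mD$ big vertices, and $|L|<mD(1+m^3)\leq\ell$. This proves the claim.

Keep one limb for each bundle $T$, and keep only the part of the trunk that these limbs need. Trim the limb of $T$ from below to $|T|$ workers, and give each of them a different key of $T$ as his only input. Give the attachment vertex a new input $g_T$. A worker of the limb has output $g_T$ if his parent is the attachment vertex, and otherwise his output is his parent's key. For each trunk worker $v\neq z_0$, create a firm that is the output of $v$ and an input of his parent. Each firm is an input of only one worker, so $(*)$ holds. The circuit has at most $mD+m^2\leq\ell$ workers.

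In an evaluation, follow the held inputs from the root down the trunk. We reach some $g_T$, and then the whole limb of $T$ holds its keys. Conversely, the limb of $T$ and the root path of its attachment vertex carry an evaluation that uses no other key. Lemma~\ref{lem:circuit} gives (L1) and (L2).
\end{proof}

\begin{lemma}\label{lem:frame}
Let $N\geq\ell$, and let $K$ be a connected graph with $\dft(K)\geq15N^3$. For every bidder of width $m$, there is a seniority order for which $K$ contains a lock for the bidder on at most $\ell$ workers, and an amplifier of order $N$.
\end{lemma}
\begin{proof}
In each case below we choose a connected set $L$ of at least $N$ workers, a root $z_0\in L$, and $z_1,\dots,z_N\notin L$. All other workers are most senior. They are followed by $L$ in order of decreasing distance from $z_0$ within $L$, and then by $z_1,\dots,z_N$. Lemma~\ref{lem:bidder} then supplies the lock $\Lambda\subseteq L$.

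Suppose that some vertex $z_0$ has $2N$ disjoint nonadjacent pairs in its neighborhood. Use $N$ of them as the pairs $a_t,z_t$, with $P_t=(a_t,z_0)$. Let $L$ consist of $z_0$ and the other pairs.

From now on there is no such vertex. Every closed neighborhood then becomes a clique after fewer than $4N$ deletions, so it has fewer than $\omega(K)+4N$ vertices. Let $Q$ be a largest clique. Each vertex of $Q$ has fewer than $4N$ neighbors outside $Q$.

Suppose that $|Q|\geq2N$ and that $Q$ has at least $4N^2$ outside neighbors. Pick $z_N\in Q$. For $t=N,\dots,1$, pick an outside neighbor $a_t$ of $Q$ that is adjacent to none of $z_t,\dots,z_N$, and let $z_{t-1}\in Q$ be a neighbor of $a_t$. Fewer than $4N^2$ candidates are excluded, so $a_t$ exists. The choices also ensure that all these vertices are distinct. Take $P_t=(a_t,z_{t-1})$ and $L=Q\setminus\{z_1,\dots,z_N\}$.

In the remaining case, there is a connected set $L_0$ of at least $2N$ vertices with fewer than $12N^2$ outside neighbors. If $|Q|\geq2N$, take $L_0=Q$. If not, all degrees are below $6N$, and we take any connected set of $2N$ vertices. At least $\dft(K)-2N\geq13N^3$ vertices lie outside $L_0$. Breadth-first search from $L_0$ divides them into fewer than $12N^2$ trees, each rooted at a neighbor of $L_0$. One tree has more than $N$ vertices. Let $z_0,\dots,z_N$ be its first vertices in breadth-first order, and put $L=L_0\cup\{z_0\}$. Choose distinct $a_1,\dots,a_N\in L\setminus\Lambda$. Let $P_t$ follow a shortest path within $L$ from $a_t$ to $z_0$, and then descend the tree to the parent of $z_t$. Comparing distances from $L_0$ shows that no other vertex of $P_t$ is adjacent to $z_t$.
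\end{proof}

We use the following consequence of the PCP theorem~\cite{ALMSS} and parallel repetition~\cite{Raz}; see~\cite[Section 2]{Feige}. An instance of Label Cover is a bipartite graph with a nonempty set of permitted label pairs for each edge. There is a constant $\delta<1$ such that the following is {\sf NP}-hard for every fixed integer $j\geq1$. Given an instance with degrees at most $5^j$ and at most $7^j$ permitted pairs per edge, distinguish whether some labeling satisfies all edges or none satisfies more than a $\delta^j$ fraction of them.

\begin{theorem}\label{thm:copies}
There are constants $c>0$ and $k_0$ with the following property. For every connected graph $K$ of defect $k\geq k_0$, it is {\sf NP}-hard to approximate \Loc\ within $2-k^{-c}$ on disjoint unions of copies of $K$.
\end{theorem}
\begin{proof}
Let $j$ be the largest integer with $100^{31j}\leq k$. Put $m=100^j$ and $N=m\ell=72m^9$, so that $15N^3\leq m^{31}\leq k$. Take a Label Cover instance with parameter $j$ and with $M$ edges. We express its conflicts by keys, in the manner of~\cite{FGLSS}. Each edge is a bidder, with one bundle for each permitted pair. Each bundle has one key of its own. Whenever two bundles of different edges give different labels to a common endpoint, we add a new key to both. The bundles of one bidder are disjoint, and each has at most $1+2\cdot5^j7^j\leq m$ keys.

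For each bidder take a copy of $K$, and apply Lemmas~\ref{lem:frame} and~\ref{lem:amp}. The copies share only keys, and we concatenate their seniority orders. If a labeling satisfies all edges, it gives pairwise disjoint bundles for all bidders, and $\opt\geq2NM$.

Conversely, take any locally stable matching, and consider the copies whose workers hold a whole bundle of their bidder. These bundles are disjoint, so they agree with a single labeling. In the negative case there are thus at most $\delta^jM$ such copies, and $\opt\leq(\ell+N+\delta^jN)M$. The ratio between the two cases is
\[
\frac2{1+100^{-j}+\delta^j}>2-2(100^{-j}+\delta^j).
\]
Since $j=\Theta(\log k)$, this exceeds $2-k^{-c}$ for a suitable $c>0$ and all large $k$.
\end{proof}

\paragraph{One component}
A hereditary class need not contain many copies of any graph of large defect. We next show that one component suffices if it is far both from a clique and from an independent set. The reduction has to construct members of the class in polynomial time, and Ramsey's theorem makes this possible.

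\begin{lemma}\label{lem:pattern}
Let $\mathcal G$ be a hereditary class that does not contain all paths, and that contains connected graphs $K$ with $\min\{\dft(K),\tau(K)\}$ arbitrarily large. Then there are a finite nonempty {\em core} $C$, a finite set of {\em columns}, and graphs $G_h\in\mathcal G$ for all $h\geq2$, as follows. The graph $G_h$ consists of $C$ and rows $0,\dots,h$, where row $i$ has one vertex $\alpha_i$ for each column $\alpha$.
\begin{itemize}
\item[(a)] Adjacency is given by a finite table that does not depend on $h$. Whether $\alpha_i$ and $\beta_j$ are adjacent depends only on $\alpha$, $\beta$ and the sign of $i-j$. Whether a core vertex is adjacent to $\alpha_i$ does not depend on $i$.
\item[(b)] The core together with any one row is connected.
\item[(c)] There are distinct columns $u,v$ with $u_i,v_i$ nonadjacent, and columns $y,y'$ with $y_i,y'_i$ adjacent.
\end{itemize}
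\end{lemma}
\begin{proof}
For some $D$, no graph in $\mathcal G$ has an induced path on $D$ vertices. A connected $K\in\mathcal G$ with $\dft(K),\tau(K)\geq2R$ has $R$ disjoint nonadjacent pairs, and it has $R$ disjoint edges. Fix a vertex $o$ of $K$. For each $i\leq R$, take shortest paths to $o$ from both vertices of the $i$th pair and both ends of the $i$th edge. Pad each path with copies of $o$ to $D$ entries, and concatenate the four paths into a tuple. Color each pair $i<j$ by all equalities and adjacencies among the $8D$ entries of tuples $i$ and $j$. The number of colors depends only on $D$. By Ramsey's theorem, one color has arbitrarily large monochromatic sets as $K$ varies.

Take such a set of $h+1\geq3$ tuples, and let $G_h$ be induced by their entries. Suppose that position $\alpha$ of a tuple equals position $\beta$ of a later tuple. For $i<j<l$ we then get $\alpha_i=\beta_l=\alpha_j$ and $\beta_j=\alpha_i=\beta_l$, so both positions are constant over all tuples. Let $C$ consist of the entries in constant positions; it contains $o$. Every other vertex lies in only one tuple. The remaining positions, with those that are equal within a tuple identified, are the columns. The color gives (a), and the paths give (b). The pairs are disjoint and so are the edges, so their positions are not constant. This gives (c).
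\end{proof}

\begin{theorem}\label{thm:one}
Let $\mathcal G$ be a hereditary class that contains connected graphs $K$ with $\min\{\dft(K),\tau(K)\}$ arbitrarily large. For every $\epsilon>0$, it is {\sf NP}-hard to approximate \Loc\ on $\mathcal G$ within $2-\epsilon$.
\end{theorem}
\begin{proof}
Satisfiability is {\sf NP}-hard for CNF formulas in which each variable occurs twice positively and once negatively. To see this, give each occurrence its own variable, link the copies by a cycle of implications~\cite{Tovey}, and negate variables where needed. View the occurrences in such a formula $\Phi$ as items. Each clause makes a simple request for one of its occurrences. Each variable makes the split request $(p;q,q')$, where $p$ is its negative occurrence and $q,q'$ are its positive ones. Letting each variable take its false occurrences shows that there is a solution exactly when $\Phi$ is satisfiable.

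For every $N$ we construct in polynomial time a network in $\mathcal G$ that contains a lock $\Lambda$ for these solutions and an amplifier of order $N$. The size of $\Lambda$ will be polynomial in $|\Phi|$ and independent of $N$. By Lemma~\ref{lem:amp}, $\opt\geq2N$ if $\Phi$ is satisfiable, and $\opt\leq N+|\Lambda|$ otherwise. Taking $N=\lceil2|\Lambda|/\epsilon\rceil$ then proves the theorem.

If $\mathcal G$ contains all paths, use the path formed by $a_1,\dots,a_N$, the lock of Lemma~\ref{lem:path}, and $z_1,\dots,z_N$, with seniority in this order. Let $P_t$ be the subpath from $a_t$ to $z_{t-1}$.

Otherwise we use a graph $G_h$ from Lemma~\ref{lem:pattern}, and the lock is a circuit. It has a connected {\it trunk} that contains $z_0$, with a breadth-first tree rooted at $z_0$. Each trunk worker has one new firm as his only input, and this firm is the output of all his children. Each request has a {\it chooser}, who is attached as a child to a friend in the trunk. The children of choosers are called {\it helpers}. We use one of two layouts.
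\begin{itemize}
\item {\it Layout A.} The inputs of a clause chooser are the items of the clause. The chooser of a variable $(p;q,q')$ has inputs $p,q$, and he has one helper with input $q'$ and output $q$. Condition $(*)$ holds if no clause chooser is adjacent to a variable chooser or to a helper.
\item {\it Layout B.} A chooser has a new input $g$ for each way of granting his request. For each item granted in that way, he has a helper with the item as input and $g$ as output. Each item then belongs to two helpers, and $(*)$ holds if these two are always nonadjacent.
\end{itemize}
In either layout, an evaluation matches the whole trunk and all choosers, and the items that it uses contain a solution. Conversely, every solution is the set of items used by an evaluation. By Lemma~\ref{lem:circuit}, the circuit is a lock. For seniority, put $z_1,\dots,z_N$ last, the circuit before them in order of decreasing depth, and all other workers first.

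It remains to place the circuit and the amplifier. The {\it base} of $G_h$ consists of the core and rows $0$ and $h$; it is connected. The other rows are {\it inner}. By (a), each column is a clique or an independent set, and each base vertex is adjacent to all or none of the inner vertices of a column. A column is {\it exposed} if some base vertex is adjacent to its inner vertices. An inner vertex of an unexposed column has neighbors only in its own row. Unless stated otherwise, we take different workers from different inner rows. A number of rows linear in $N+|\Phi|$ is enough.

{\it Case 1: some exposed column $\alpha$ is independent.} Let $z_0$ be a base vertex adjacent to the inner vertices of $\alpha$. Take all $a_t$ and $z_t$, $t\geq 1$, from $\alpha$, with $P_t=(a_t,z_0)$.

Suppose that $y_i$ or $y'_i$ is adjacent to $\alpha_j$ for some $j\neq i$. Split the inner rows into an earlier and a later half. By (a), the vertices of that column in one half are adjacent to all vertices of $\alpha$ in the other half. Use Layout B, with the choosers among the former vertices and the helpers among the latter. The trunk consists of $z_0$ and one more of the latter vertices.

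If there is no such adjacency, use Layout A with the clause choosers in $\alpha$. By (b), after possibly exchanging $y$ and $y'$, there is a path from $y_i$ through row $i$ to the core that avoids $y'_i$. Give each variable its own row $i$, with chooser $y_i$ and helper $y'_i$. The trunk consists of the base and the interior vertices of these paths.

{\it Case 2: all exposed columns are cliques, and some column is unexposed.} Follow a path within an inner row from an unexposed vertex to the core. On it we find an unexposed column $\beta$ and an exposed column $\alpha$ with $\beta_i$ adjacent to $\alpha_i$. The column $\alpha$ is a clique, and $\alpha_i$ is the only neighbor of $\beta_i$ in it. Put $z_t=\alpha_{t+1}$ for $0\leq t\leq N$, and let $a_t=\beta_t$ and $P_t=(\beta_t,\alpha_t)$. Use Layout A, with the variable choosers and the helpers in $\alpha$ and the clause choosers in $\beta$. The trunk consists of $z_0$ and the vertices $\alpha_i$ in the rows of the clause choosers.

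{\it Case 3: all columns are cliques.} Let the trunk be a shortest path from $u_0$ to $v_0$ within the base. Let $z_0$ be its first vertex that is adjacent to the inner vertices of $v$. There is one, since $v_0$ qualifies. Put $a_t=u_t$ and $z_t=v_t$ for $t\geq 1$, and let $P_t$ consist of $u_t$ followed by the trunk from $u_0$ to $z_0$. Use Layout B, with the variable choosers in $u$ and the clause choosers in $v$. Each item gets its own row $i$. Its helper on the variable side is $u_i$, and its helper on the clause side is $v_i$. These two are nonadjacent by (c).
\end{proof}

Theorems~\ref{thm:copies} and~\ref{thm:one} together cover all hereditary classes that are not tame.

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be a hereditary class that is not tame. For every $\epsilon>0$, it is {\sf NP}-hard to approximate \Loc\ on $\mathcal G$ within $2-\epsilon$, even if all firms rank the workers in the same order.
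\end{theorem}
\begin{proof}
By Theorem~\ref{thm:one}, we may assume that for some $d\geq1$ every connected graph in $\mathcal G$ of defect greater than $d$ has a vertex cover of size at most $d$. Let $k\geq d$, and take $G\in\mathcal G$ that is not $k$-tame. Then $G$ has more than $k/d$ components of defect greater than $k$. Each has more than $k$ vertices and a vertex cover of size at most $d$. Some vertex of this cover has at least $(k-d)/d$ neighbors outside it, and these neighbors are independent. As $k$ is arbitrary, $\mathcal G$ contains every disjoint union of stars. A star with $s$ leaves has defect $s-1$, so Theorem~\ref{thm:copies} applies to a star large enough that $(s-1)^{-c}\leq\epsilon$.
\end{proof}

\begin{corollary}
Assume ${\sf NP}\not\subseteq{\sf BPP}$. On a hereditary class of networks, \Loc\ has a randomized polynomial-time $\rho$-approximation for some constant $\rho<2$ if and only if the class is tame.
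\end{corollary}
\begin{proof}
One direction is Theorem~\ref{thm:tame}. For the other, the output of a $\rho$-approximation never exceeds $\opt$. So for any fixed $\rho'\in(\rho,2)$, it has size at least $\opt/\rho'$ with probability bounded away from zero. Repeating the algorithm would decide the {\sf NP}-hard problem behind Theorem~\ref{thm:main} with bounded error.
\end{proof}

\section{Conclusions and Future Work}

We asked when knowledge of the friendship network lets an efficient algorithm guarantee more employment than a stable matching does. For one-to-one markets and hereditary classes, and assuming ${\sf NP}\not\subseteq{\sf BPP}$, the factor $2$ can be improved exactly on the tame classes. This separates local stability from social stability, where the factor $\frac32$ is attainable on every social graph~\cite{AIP}.

Several questions remain. For networks with components of defect at most $k$, the achievable improvement lies between $\Omega(k^{-2})$ and $k^{-c}$, and we do not know the right exponent. We also do not know whether $e/(e-1)$ is optimal for disjoint cliques. Randomness enters only through serialGS, so a deterministic substitute for Theorem~\ref{thm:serial} would give the classification under ${\sf P}\neq{\sf NP}$. Finally, our hardness results carry over to firms with several positions and to networks that also link firms, since those models contain ours. Our analysis of the algorithms does not, and the boundary in those models is open.

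\end{document}
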